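# The Length of Membership Queries Needed to Learn Unions of Subsequence Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsequence language $L(w)$ consists of the supersequences of a string $w$. Matsumoto and Shinohara showed that finite unions of such languages are learnable in polynomial time from equivalence and membership queries. We determine how long the membership queries must be.

Fix an alphabet of $d\ge2$ symbols. Let the target be a union of at most $n$ languages $L(w)$ with $|w|\le l$, where $2\le n\le l^{O(1)}$, and let hypotheses be arbitrary finite unions of subsequence languages. The query length that is necessary and sufficient for polynomial-time learning is
$$\Theta\left(\min\left\{\frac{nl^2}{\log l},\ \frac{l^d}{\log^{d-1}l}\right\}\right).$$
Thus two strings already require almost quadratic length, although linear length suffices for one. The lower bound is unconditional, holds for randomized learners, and extends to a tight trade-off with the cost of learning. When hypotheses are unrestricted, prediction below this threshold is as hard as predicting one subsequence language without queries. If $n\ge l^{\Omega(1)}$, it is as hard as predicting DNF.

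## 1 Introduction

Let $L(w)$ be the set of supersequences of a string $w$, which is called its base. We study unions of at most $n$ such languages, with bases of length at most $l$, over a fixed alphabet of $d\ge 2$ symbols.

Matsumoto and Shinohara [9] gave two algorithms. The first learns one base from membership queries of length at most $dl$. The second learns any union from equivalence and membership queries, but its membership queries are about as long as the counterexamples. They also proved that, without queries, unions are as hard to learn as DNF. This leaves the question of how short the membership queries can be before they stop being useful.

Later work supplies upper bounds. Mousawi, San Pietro and Zilles [10] learn exactly two bases using only membership queries of length $O(l^2)$. They also show that polynomially many membership queries alone cannot learn three. Karandikar and Schnoebelen [7] proved that every string has a subsequence of length $O(l^d)$ with the same subsequences of length at most $l$. Replacing each counterexample by such a string reduces the query length in [9] to $O(l^d)$. The bound in [7] has the optimal order, but this limits only that one strategy. A learner may try many strings unrelated to the counterexample, and may also experiment with equivalence queries. We know of no earlier superlinear lower bound on query length that covers all polynomial-time learners for this class.

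Our answer is expressed by the function
$$\Lambda(n,l,k)=\min\left\{\frac{nl^2}{k},\ \frac{l^d}{k^{d-1}}\right\}.$$

In Section 3, we give a deterministic algorithm whose membership queries have length $O(\Lambda(n,l,k))$, for any $1\le k\le l$. It uses at most $n+1$ equivalence queries and $2^{O(k)}\mathrm{poly}(n,l)$ membership queries. For $k=\lceil\log l\rceil$ it runs in polynomial time.

In Section 4, we prove the matching lower bound, which is the main result. There is a constant $c>0$ such that, for $n\ge2$ and $1\le k\le cl$, membership queries of length at most $c\Lambda(n,l,k)$ force a cost greater than $2^k$. Here hypotheses are unions, as in [9], and the cost counts the queries together with the strings in the hypotheses. We then show that, for $n$ polynomially related to $l$, the DNF hardness theorem of [9] survives membership queries of any length $o(\Lambda(n,l,\log l))$, whatever hypotheses are used.

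## 2 Preliminaries

The alphabet $\Sigma$ has $d\ge2$ symbols, including $0$ and $1$. All constants may depend on $d$, and logarithms have base two. Changing $n$ or $k$ by a constant factor changes $\Lambda(n,l,k)$ by at most a constant factor.

We write $w\le x$, and say that $x$ *contains* $w$, if $w$ is a subsequence of $x$. A *factor* is a contiguous substring. Put $L(H)=\{x\mid w\le x\text{ for some }w\in H\}$. Let $\mathcal S^n_l$ be the class of sets of at most $n$ strings of length at most $l$. As in [9], $\mathcal S$ is the class of singletons and $\mathcal S^*$ is the class of all finite sets of strings.

In exact learning [1], the learner is told $n$ and $l$ and may ask two kinds of query about a target $H_*\in\mathcal S^n_l$.

1. A *membership query* is a string $x$. The answer tells whether $x\in L(H_*)$. Its cost is $1$.
2. An *equivalence query* is any finite set $H$ of strings, of any lengths. The answer is "yes" if $L(H)=L(H_*)$. Otherwise it is a counterexample from the symmetric difference. Its cost is $|H|+1$.

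We regard the final output as a last equivalence query. The total cost is at most a constant times the running time. A learner runs in polynomial time if, at every moment, the time used is polynomial in $n$, $l$ and the length $m$ of the longest counterexample received so far.

We also use the prediction model [4, 11], which puts no restriction on hypotheses. A predictor receives $n$, $l$, a bound $m$ and an accuracy $\varepsilon$. It draws labelled examples from an unknown distribution on strings of length at most $m$, and asks membership queries if these are allowed. It must then label a fresh example, without further queries, with error probability at most $\varepsilon$. Here polynomial time means polynomial in $n,l,m$ and $1/\varepsilon$.

Finally, we use the procedure *Shrink* of [9, Theorem 1]. Given $y\in L(H_*)$, it asks $|y|$ membership queries, all subsequences of $y$, and returns a member of $H_*$ contained in $y$.

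## 3 A learning algorithm using short queries

Fix integers $1\le k\le l$, and put $B=\lceil l/k\rceil$ throughout this section. A list of strings *covers* $x$ if every subsequence of $x$ of length at most $l$ is contained in some member of the list. We will replace each counterexample by a list of short strings that covers it.

We do not know how many symbols of the missing base lie in each part of the counterexample. The first lemma lets us guess upper bounds on all these numbers at once.

Let $\Gamma$ be the set of tuples $\gamma=(\gamma_0,\dots,\gamma_{k-1})$ of positive integers with sum $2k$. Then $|\Gamma|=\binom{2k-1}{k-1}<4^k$. In a list of $M$ items, $\gamma$ gives item $i$ the *budget* $\tau_i=B\gamma_{i\bmod k}$.

**Lemma 1.** The budgets sum to at most $2kB\lceil M/k\rceil$. If $t_1,\dots,t_M\ge0$ have sum at most $l$, then some $\gamma\in\Gamma$ gives $\tau_i\ge t_i$ for all $i$.

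*Proof.* Each residue class has at most $\lceil M/k\rceil$ items, which gives the first claim. For the second, let $T_j$ be the sum of the $t_i$ with $i\equiv j\pmod k$. The numbers $\lfloor T_j/B\rfloor+1$ have sum at most $2k$. Increase one of them until the sum is $2k$. □

The next lemma extends the one-base construction of [10, Lemma 3] to several bases and adds budgets.

**Lemma 2.** Let $H$ consist of fewer than $n$ strings of length at most $l$, and let $x\notin L(H)$. One can construct a list of at most $4^k$ strings outside $L(H)$, each of length at most $5dnlB$, that covers $x$.

*Proof.* For each $h\in H$, run the greedy matcher on $x$. It waits for the next symbol of $h$ and advances whenever it reads that symbol. Mark the positions at which some matcher advances. There are at most $(n-1)l$ marks, so
$$x=x_1a_1x_2\cdots a_{M-1}x_M,\qquad M\le nl,$$
where the $a_i$ are the marked symbols. Let $p_i$ list once each symbol occurring in $x_i$. For $\gamma\in\Gamma$, put
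$$y_\gamma=p_1^{\tau_1}a_1p_2^{\tau_2}\cdots a_{M-1}p_M^{\tau_M}.$$

While reading $x_i$, every matcher waits for a symbol that is absent from $x_i$, and hence from $p_i$. The matchers therefore make the same advances on $y_\gamma$ as on $x$. So $y_\gamma\notin L(H)$. Also,
$$|y_\gamma|\le nl+2dkB\lceil nl/k\rceil\le5dnlB.$$

Now embed a string $s$ of length at most $l$ in $x$, and let $t_i$ of its symbols lie in $x_i$. By Lemma 1, some $\gamma$ gives $\tau_i\ge t_i$ for all $i$. The part of $s$ lying in $x_i$ is then contained in $p_i^{\tau_i}$. Hence $s\le y_\gamma$. □

For large $n$ we use the arch factorization of Hébrard [6]. Let $v$ be a nonempty string whose set of symbols is $A$. Repeatedly cut off the shortest prefix in which all of $A$ occurs. This gives
$$v=v_1a_1\cdots v_\rho a_\rho v_{\rho+1}.$$
Each *arch* $v_ia_i$ includes every symbol of $A$, and each of $v_1,\dots,v_{\rho+1}$ misses some symbol of $A$.

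**Lemma 3.** For every $x$, one can construct a list of at most $4^{dk}$ subsequences of $x$, each of length at most $2dk(2B)^d$, that covers $x$.

*Proof.* We maintain a set of *kept* positions of $x$ and a list of disjoint nonempty *open* factors. Initially nothing is kept and $x$, if nonempty, is open.

There are $d$ rounds. In each round, choose $\gamma\in\Gamma$ and use it to give budgets to the open factors. An open factor $v$ with budget $\tau$ and $\rho$ arches is removed from the list and treated as follows.

- If $\rho\ge\tau$, keep one occurrence of each symbol in each of the first $\tau$ arches. Discard the rest of $v$.
- If $\rho<\tau$, keep $a_1,\dots,a_\rho$, and open the nonempty factors among $v_1,\dots,v_{\rho+1}$ for the next round.

Each new factor has fewer distinct symbols than its parent, so nothing is open after $d$ rounds. We output the subsequence of kept positions, once for every sequence of $d$ choices from $\Gamma$.

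A factor with budget $\tau$ contributes at most $d\tau$ kept positions and at most $\tau$ new factors. By Lemma 1 and induction, round $i$ starts with at most $k(2B)^{i-1}$ factors, whose budgets sum to at most $k(2B)^i$. The output therefore has length at most
$$dk\sum_{i=1}^d(2B)^i\le2dk(2B)^d.$$

Let $s\le x$ with $|s|\le l$. Suppose that, before some round, $s$ embeds into the kept positions and open factors. This holds initially. Choose $\gamma$ so that each open factor has a budget at least the number of symbols of $s$ lying in it. In the first case above, the kept part of $v$ consists of $\tau$ permutations of its alphabet, so it contains the relevant part of $s$. In the second case nothing is discarded. Thus a suitable choice in every round preserves $s$. □

Figure 1 adds these constructions to the algorithm $LEARN_*$ of [9].

```
Procedure: SHORT-LEARN(l, k)
Given:     membership and equivalence oracles for H*
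Output:    a set H with L(H) = L(H*)
begin
  H := ∅;
  while the equivalence query H returns a counterexample x do
  begin
    Y := the list of Lemma 2 (with n = |H|+1) or of Lemma 3,
         whichever has the smaller length bound;
    query the members of Y until some y is positive;
    H := H ∪ {Shrink(y)};
  end
  output H;
end
```
*Figure 1: Learning with short membership queries.*

**Theorem 1.** SHORT-LEARN identifies every $H_*\in\mathcal S^n_l$ with membership queries of length at most
$$\lambda=\min\{5dnlB,\ 2dk(2B)^d\}=O(\Lambda(n,l,k)).$$
Before its output it asks at most $n+1$ equivalence queries and $n(4^{dk}+\lambda)$ membership queries. Its running time is $4^{dk}\,\mathrm{poly}(n,l,m)$.

*Proof.* Suppose inductively that $H\subseteq H_*$. A counterexample $x$ then lies outside $L(H)$ and contains a member of $H_*\setminus H$. In particular, $|H|+1\le n$. Since $Y$ covers $x$, some $y\in Y$ is positive. Both lemmas give $y\notin L(H)$, so $Shrink(y)\in H_*\setminus H$. Hence there are at most $n$ iterations. Each member of $Y$ is built in polynomial time, and $B\le2l/k$ gives the estimate for $\lambda$. □

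## 4 Hardness results for short queries

Our hard targets consist of public bases, called *guards*, and a secret base that begins with a random *key*. A query containing a guard is positive for a known reason. A short query containing no guard will almost never contain the key. However, one long string will contain every key and no guard, and the oracle can use it to give uninformative counterexamples.

This plan is modelled on the use of signatures by Angluin and Kharitonov [4], although our keys need no cryptographic assumption.

We first build a weak version. The nested strings below are of the kind used in [7], and the delimiters work as in [9, Theorem 4]. The additional point is that a few short guards impose this structure on every useful query.

**Lemma 4.** Let $N,B\ge1$ be integers. There are a string $u_0$, a nonempty set $G_0$ of at most $N$ strings, and a random string $s_0$ with the following properties.

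1. The string $s_0$ and the members of $G_0$ have length at most $(d+2)B$, and $|u_0|\le dB^d$.
2. Always $s_0\le u_0$, and $u_0\notin L(G_0)$.
3. Every $y\in\Sigma^*\setminus L(G_0)$ satisfies $\Pr[s_0\le y]\le|y|/W$, where $W=\min\{NB^2,B^d\}/(d2^d)$.

*Proof.* Write $\Sigma=\{0,1,\#_2,\dots,\#_{d-1}\}$, and let $1\le r\le B$. For $1\le a\le d-1$ we define a string $u_a$, a set $G_a$ and a list $K_a$. Start with
$$u_1=(1^B0)^B,\qquad G_1=\{(10)^{B+1}\},\qquad K_1=\big((10)^{i-1}1^B0\,(10)^{B-i}\big)_{1\le i\le B}.$$
For $a\ge2$, write $\#$ for $\#_a$ and put
$$\begin{aligned}
u_a&=(u_{a-1}\#)^r,\\
G_a&=\{\#^{r+1}\}\cup\{\#^{i-1}g\,\#^{r-i+1}\mid 1\le i\le r,\ g\in G_{a-1}\},\\
K_a&=\big(\#^{i-1}s\,\#^{r-i+1}\big)_{1\le i\le r,\ s\in K_{a-1}}.
\end{aligned}$$
By induction, $K_a$ has $Br^{a-1}$ entries, $|G_a|\le ar^{a-1}$, and $|u_a|\le(a+1)B^2r^{a-1}$. All strings in $G_a$ and $K_a$ have length at most $(a+3)B$.

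Suppose $y=y_1\#\cdots y_r\#y_{r+1}$ has exactly $r$ occurrences of $\#$, and $v$ has none. Then, for $1\le i\le r$,
$$\#^{i-1}v\,\#^{r-i+1}\le y\iff v\le y_i.\tag{1}$$
It follows by induction that $u_a$ contains every entry of $K_a$ and no member of $G_a$.

We claim that every $y\notin L(G_a)$ contains at most $|y|/B$ entries of $K_a$.

For $a=1$, erase from $y$ all symbols other than $0$ and $1$, and then all trailing $1$'s. This does not affect which entries it contains. At most $B$ runs of $1$'s remain. An entry of $K_1$ has exactly $B$ such runs, so any embedding maps its $i$th run into the $i$th run of $y$. Hence the $i$th entry is contained in $y$ only if that run has length at least $B$. This proves the claim for $a=1$.

For $a\ge2$, a string $y\notin L(G_a)$ that contains an entry of $K_a$ has exactly $r$ occurrences of $\#$. By (1), $y_i\notin L(G_{a-1})$ for all $i\le r$. By (1) and induction, $y$ contains at most $\sum_i|y_i|/B\le|y|/B$ entries.

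Take $u_0=u_a$ and $G_0=G_a$, and let $s_0$ be a uniform entry of $K_a$. The claim gives
$$\Pr[s_0\le y]\le\frac{|y|}{B^2r^{a-1}}\qquad(y\notin L(G_0)).$$
If $d=2$ or $N<d$, choose $a=1$. Otherwise choose
$$a=d-1,\qquad r=\min\{B,\lfloor(N/d)^{1/(d-2)}\rfloor\}.$$
In both cases $|G_0|\le N$ and $B^2r^{a-1}\ge W$. □

Say that $s$ *exhausts* $u$ if $u$ contains $s$ but no proper prefix of $u$ does. Greedy matching gives the following facts.

**Observation 1.** Suppose $s$ exhausts $u$.

- For all $w$ and $z$, $sw\le uz$ if and only if $w\le z$.
- If $s'$ exhausts $u'$, then $ss'$ exhausts $uu'$.
- If $s\le s'\le u$, then $s'$ exhausts $u$.

We next combine $k$ independent copies of Lemma 4. To obtain a tight bound we can afford neither more guards nor another symbol, so each guard must detect a violation in any of the $k$ copies. Expressing a disjunction by a subsequence test is a known device (see [3, 8]). Here it must have linear overhead and work on arbitrary query strings.

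**Lemma 5.** There is a constant $c_1>0$ such that, for all integers $N\ge1$ and $1\le k\le c_1l$, there are a string $u$, a set $G$ of at most $N$ guards, and a random key $s$ with the following properties.

1. The key and the guards have length at most $3l/4$, and $|u|\le3l^d/4$.
2. The key always exhausts $u$.
3. $uz\notin L(G)$ for every $z\in\Sigma^*$ with $|z|\le l/4$.
4. If $x\notin L(G)$ and $|x|\le c_1\Lambda(N,l,k)$, then $\Pr[s\le x]\le2^{-k}$.

Moreover, $u$ and $G$ can be constructed in time polynomial in $l$ and $N$.

*Proof.* Put
$$C_0=(d+2)(d+6),\qquad c_1=\frac1{2d(8C_0)^d},\qquad B=\left\lfloor\frac l{2C_0k}\right\rfloor,\qquad b=(d+2)B.$$
Then $B\ge1$, and so $B\ge l/(4C_0k)$. Apply Lemma 4, and let $s_1,\dots,s_k$ be independent copies of $s_0$.

Let $P$ be a list of all symbols of $\Sigma$, repeated $b$ times. It has exactly $b$ zeros and contains every string of length at most $b$. Define
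$$E=1\,0^{b+1}\,1,\qquad D=EPE,\qquad f=1\,0^{\lfloor l/4\rfloor},$$
and put
$$u=(u_0D)^kf,\qquad s=s_1Ds_2D\cdots s_kD\,f,\qquad G=\{(gE)^{k+1}f\mid g\in G_0\}.$$
These definitions give a polynomial-time construction of $u$ and $G$. Since $g\le P$ for every $g\in G_0$, we have
$$gE\le D\qquad\text{and}\qquad(gE)^2\le gD.\tag{2}$$

*Property 1.* We have $|E|\le2b$ and $|D|\le(d+4)b$. The key and the guards therefore have length at most
$$(d+5)kb+1+l/4\le C_0kB+l/4\le3l/4.$$
Since $|u_0|\le bB^{d-1}$, the same calculation gives $|u|\le(3l/4)B^{d-1}\le 3l^d/4$.

*Property 2.* We first show that $gE$ exhausts $u_0D$ for every $g\in G_0$. Consider any embedding of
$$gE=g\,1\,0^{b+1}\,1\qquad\text{into}\qquad u_0D=u_0\,1\,0^{b+1}\,1\,P\,1\,0^{b+1}\,1.$$
One exists by (2). As $g\not\le u_0$, the last symbol of $g$ is placed after $u_0$. The following $1$ is therefore placed after the first block $0^{b+1}$. Since $P$ has only $b$ zeros, the last zero of $gE$ is placed in the second block $0^{b+1}$. The final $1$ must then use the last position.

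Now $gE\le s_jD\le u_0D$, so each $s_jD$ exhausts $u_0D$. Also $f$ exhausts itself. By Observation 1, $s$ exhausts $u$.

*Property 3.* The string $(gE)^k$ exhausts $(u_0D)^k$. Hence $(gE)^{k+1}f\le uz$ would imply $gEf\le fz$. The only $1$ in $f$ is its first symbol, and $gE$ is nonempty. So the final $f$ of $gEf$ would have to lie entirely in $z$. This is impossible because $|f|>|z|$.

*Property 4.* We may assume that $x$ contains at least one possible key. Remove from $x$ its shortest suffix containing $f$, and call the remainder $x'$. Then $D^k\le x'$, and $(gE)^{k+1}\not\le x'$ for every $g\in G_0$.

For $1\le j\le k$, write
$$x'=\alpha_jy_j\beta_j,$$
where $\alpha_j$ is the shortest prefix containing $D^{j-1}$ and $\beta_j$ is the shortest suffix containing $D^{k-j+1}$. These two do not overlap, since $D^k\le x'$. The factors $y_j$ depend on $x$ but not on the key. If $s\le x$, then $D^{j-1}s_jD^{k-j+1}\le x'$, and hence $s_j\le y_j$, for every $j$.

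No $y_j$ contains a string $g\in G_0$. Otherwise (2) would give
$$x'\ge D^{j-1}(gD)D^{k-j}\ge(gE)^{k+1}.$$
In particular $D\not\le y_j$. Since $D^{j-1}$ exhausts $\alpha_j$, it follows that $D^j\not\le\alpha_jy_j$. For $j<k$, the string $\alpha_jy_j$ is therefore a prefix of $\alpha_{j+1}$. Thus $y_1,\dots,y_k$ are disjoint factors of $x$.

By independence, Lemma 4 and the inequality of arithmetic and geometric means,
$$\Pr[s\le x]\le\prod_{j=1}^k\frac{|y_j|}{W}\le\left(\frac{|x|}{kW}\right)^k.$$
Finally, $B\ge l/(4C_0k)$ gives $kW/2\ge c_1\Lambda(N,l,k)$. So this probability is at most $2^{-k}$. □

Equivalence queries are not limited in length, so the key alone does not protect against them. We therefore append a short random string to it. The next lemma supports an argument in the manner of Angluin's approximate fingerprints [2].

**Lemma 6.** Let $w\in\{0,1\}^{4j}$ and $z\in\{0,1\}^{9j}$ be independent and uniform, and put $\eta=\exp(-j/18)$. Let $s$ be a random string, independent of $(w,z)$, that always exhausts $u$. Then
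$$\Pr[sw\not\le uz]\le\eta,\qquad\text{and}\qquad\Pr[sw\le h\le uz]\le\eta\quad\text{for every }h\in\Sigma^*.$$

*Proof.* Let $X$ be binomial with $9j$ trials and success probability $1/2$. By greedy matching, a fixed binary string $y$ is contained in $z$ with probability $\Pr[X\ge|y|]$. Hoeffding's inequality bounds both $\Pr[X\le4j]$ and $\Pr[X\ge5j]$ by $\eta$. Thus $\Pr[w\not\le z]\le\eta$, which gives the first claim.

Write $h=h_0h'$, where $h_0$ is the longest prefix of $h$ contained in $u$. If $h\le uz$, then $h'\le z$. If $sw\le h$, then $sw\le uh'$, so $w\le h'$ by Observation 1. It suffices to bound $\Pr[w\le h'\le z]$.

If $h'$ is not binary, or if $|h'|\ge5j$, then $\Pr[h'\le z]\le\eta$. Otherwise $h'$ has at most $\binom{5j}{4j}\le5^{5j}/4^{4j}$ subsequences of length $4j$. In that case
$$\Pr[w\le h']\le(3125/4096)^j\le\eta.\qquad\square$$

**Theorem 2.** There is a constant $c>0$ with the following property. Let $n\ge2$ and $1\le k\le cl$ be integers. Let $A$ be a possibly randomized learner whose membership queries have length at most $c\Lambda(n,l,k)$. Then there are a target in $\mathcal S^n_l$ and a valid oracle for which the following holds with probability greater than $1-2^{-k}$: every equivalence query that $A$ makes within total cost $2^k$ receives a counterexample of length at most $l^d$.

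In particular, $A$ identifies this target within cost $2^k$ with probability less than $2^{-k}$.

*Proof.* Take $c=\min\{c_1/3^d,1/1296\}$. Apply Lemma 5 with $N=n-1$ and with $3k$ in place of $k$. Our choice of $c$ gives
$$c\Lambda(n,l,k)\le c_1\Lambda(n-1,l,3k).$$
Put $j=36k$ and $\eta=\exp(-2k)$. Then $9j\le l/4$ and $2^{-3k}\le\eta$. Choose $w\in\{0,1\}^{4j}$ uniformly and independently of the key $s$. The random target is
$$H_*=G\cup\{sw\}\in\mathcal S^n_l.$$

Run $A$ against the following simulated oracle, which knows neither $s$ nor $w$.

- On a membership query $x$, answer "yes" exactly when $x\in L(G)$.
- On an equivalence query $H$, draw a fresh uniform $z\in\{0,1\}^{9j}$. If $uz\notin L(H)$, return $uz$. Otherwise return the first $h\in H$ with $h\le uz$.

Every returned string has length at most $|uz|\le l^d$. Stop the run just before any query that would raise its cost above $2^k$.

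Condition on the coins of $A$ and on the strings $z$ drawn before some query. This fixes the query and leaves the distribution of $(s,w)$ unchanged. We bound the probability that its answer is wrong for $H_*$.

The answer to a membership query $x$ is wrong only if $x\notin L(G)$ and $s\le x$. By Lemma 5, this has probability at most $\eta$.

For an equivalence query $H$, the answer $uz$ is a valid positive counterexample unless $sw\not\le uz$. An answer $h\le uz$ lies in $L(H)$, and it lies outside $L(G)$ because $uz$ does. It is therefore a valid negative counterexample unless $sw\le h$. By Lemma 6 and a union bound over $h\in H$, the answer is wrong with probability at most $(|H|+1)\eta$.

In both cases the probability is at most $\eta$ times the cost of the query. The probability that any answer is wrong is thus at most $2^k\eta<2^{-k}$.

Fix $s$, $w$ and the sequence of strings $z$ so that this bound holds over the coins of $A$ alone. Let the real oracle give the simulated answer whenever it is valid, and any valid answer otherwise. With probability greater than $1-2^{-k}$, the two runs agree up to cost $2^k$. □

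Together with Theorem 1, this determines the trade-off.

**Corollary 1.** There are constants $C,c>0$ such that the following holds for $n\ge2$ and integers $k$ with $C\log(nl)\le k\le cl$. The least bound on the length of membership queries that permits exact learning of $\mathcal S^n_l$ at cost $2^k$ is $\Theta(\Lambda(n,l,k))$. This holds both for deterministic learners and for randomized learners with success probability at least $1/2$.

*Proof.* The lower bound is Theorem 2. For the upper bound, run SHORT-LEARN with parameter $\lfloor k/(4d)\rfloor$. Its cost is at most $n2^{k/2}+O(n^2l^2)$, which is at most $2^k$ if $C$ is large enough. □

**Corollary 2.** Let $n=n(l)$ satisfy $2\le n\le l^{O(1)}$. Then $\mathcal S^n_l$ is exactly learnable in polynomial time with membership queries of length $O(\Lambda(n,l,\log l))$. With length $o(\Lambda(n,l,\log l))$ it is not, even by a randomized learner with success probability $1/2$.

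*Proof.* For the first claim, use Theorem 1 with $k=\lceil\log l\rceil$. For the second, a polynomial-time learner has cost at most $l^a$, for some constant $a$, as long as all counterexamples have length at most $l^d$. Apply Theorem 2 with $k=\lceil a\log l\rceil$ and $l$ large. □

Theorem 2 uses the fact that hypotheses are unions. With arbitrary hypotheses and unlimited computation, the halving algorithm needs only $O(nl)$ equivalence queries and no membership queries. For arbitrary hypotheses we therefore give a reduction, and it has the same threshold.

**Theorem 3.** Let $n=n(l)$ be computable in time polynomial in $l$, with $2\le n\le l^{O(1)}$. Suppose that $\mathcal S^n_l$ is predictable in polynomial time with membership queries of length $o(\Lambda(n,l,\log l))$.

1. The class $\mathcal S$ over $\Sigma$ is then predictable in polynomial time without queries.
2. If also $n(l)\ge l^\delta$ for some $\delta>0$ and all large $l$, then so are $\mathcal S^*$ and DNF.

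*Proof.* Let $A$ be the assumed predictor. For some integer constant $a$, it runs in time at most $l^a$ on examples of length at most $l^d$ with accuracy $1/l$.

Suppose we must predict $L(J)$ with accuracy $\varepsilon$, where $|J|\le t$ and all bases and examples have length at most $p$. In part 1 we have $t=1$. In either part we can choose $l$, polynomial in $t$, $p$ and $1/\varepsilon$, such that
$$l\ge4p,\qquad l\ge2/\varepsilon,\qquad t\le n(l)/2.$$
Apply Lemma 5 with $N=\lfloor n/2\rfloor$ and $k=\lceil(a+1)\log l\rceil$. We also take $l$ larger than a constant depending on $A$, so that the lemma applies and the length bound on the queries of $A$ is at most $c_1\Lambda(N,l,k)$.

For each key $s$, put
$$H_s=G\cup\{sw\mid w\in J\}\in\mathcal S^n_l.$$
By Lemma 5 and Observation 1, every $z$ with $|z|\le p$ satisfies
$$uz\in L(H_s)\iff z\in L(J).$$

Simulate $A$ with accuracy $1/l$, replacing each example $z$ by $uz$ and keeping its label. Answer a membership query $x$ according to whether $x\in L(G)$. If $A$ exceeds its time or length bound, stop and predict arbitrarily. This takes polynomial time and does not use $s$.

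For a random $s$, each simulated membership answer is wrong for $H_s$ with probability at most $2^{-k}$. The simulation therefore differs from a genuine run on $H_s$ with probability at most $l^a2^{-k}\le1/l$. Its prediction error is at most $2/l\le\varepsilon$. This proves the claims for $\mathcal S$ and $\mathcal S^*$.

For DNF we use a binary form of the reduction in [9, Theorem 4]. List all literals in a fixed order. Encode an assignment by writing $10$ for each true literal and $0$ for each false one. Encode a term by writing $10$ for each of its literals and $0$ for every other literal. The two strings have equally many zeros, so the term's string is contained in the assignment's string exactly when the term is satisfied. A DNF formula thus becomes a member of $\mathcal S^*$. □

Over a sufficiently large alphabet, the conclusion of part 1 is false under the cryptographic assumptions used by Angluin, Aspnes, Eisenstat and Kontorovich [3].

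## 5 Conclusion

For every fixed alphabet, we have determined up to a constant factor how far the membership queries in Matsumoto and Shinohara's algorithm for unions can be shortened. Linear length suffices for one base. From two bases on, the required length is proportional to $nl^2/\log l$ until it reaches a ceiling set by the alphabet. Figure 2 collects the cases.

| Number of bases | Query length for polynomial-time exact learning |
|---|---|
| $n=1$ | at most $dl$ [9] |
| fixed $n\ge2$ | $\Theta(l^2/\log l)$ |
| $2\le n\le(l/\log l)^{d-2}$ | $\Theta(nl^2/\log l)$ |
| $\max\{2,(l/\log l)^{d-2}\}\le n\le l^{O(1)}$ | $\Theta(l^d/\log^{d-1}l)$ |

*Figure 2: Membership query lengths for bases of length at most $l$ over a fixed alphabet of $d\ge2$ symbols, with unions as hypotheses.*

Two questions remain. Our constants depend strongly on $d$, so the bounds need not match when the alphabet grows with $l$. We also do not know whether the unconditional lower bound holds when hypotheses are finite automata, as in Aristote's algorithm [5]. Theorem 3 covers that case only conditionally.
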